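# A SHORT PROOF OF INCREASING PROPAGATION OF CHAOS FOR FEYNMAN-KAC AND GENETIC MODELS

Claude

*Autonomous unpublished manuscript*

> We give a short, self-contained proof of the propagation of chaos theorem of Del Moral and Miclo for genetic particle models whose fitness functions are bounded above and away from zero. Its total variation, density and entropy estimates all follow from one lower bound on the law of a resampled block, obtained from Jensen's inequality. As in the original theorem, the density and entropy estimates require an integrability condition on the mutation densities, and the time-uniform constants require uniform two-sided bounds on the model.

*AMS subject classifications.* 60K35, 60J05, 65C35.

*Key words and phrases.* Feynman-Kac formula, genetic algorithms, propagation of chaos, relative entropy, minorization.

## 1. Introduction

A genetic algorithm approximates a flow of Feynman-Kac distributions by $N$ particles which are alternately selected and mutated. Selection makes the particles dependent. Del Moral and Miclo [10, Theorem 1.1] measured this dependence for a block of $q$ particles in three ways: in total variation, in $\mathbb L_\alpha$-norm for the density, and in relative entropy on path space. Under uniform bounds on the model, their estimates allow both the block size and the time horizon to grow with $N$.

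The purpose of this note is to derive their whole theorem from one elementary inequality. Two probability measures are close as soon as one dominates nearly all of the other, so a lower bound on the law of the block suffices. In a lower bound, the configurations in which two particles share a parent can be thrown away, and the random normalizing constant can be handled by convexity.

Section 1.1 recalls the model and Section 1.2 states the theorem, with explicit constants. Section 1.3 compares the proof with earlier ones and identifies the ideas taken from them.

We use the following notation. On a measurable space $E$, the probability measures form the set $\mathscr P(E)$, and $\mu(f)=\int f\,d\mu$. For a finite signed measure $\sigma$ we put $\|\sigma\|_{\rm tv}=\sup\{|\sigma(f)|:|f|\le1\}$. The norm of $\mathbb L_\alpha(\mu)$ is $\|\cdot\|_{\alpha,\mu}$. The relative entropy ${\rm Ent}(\nu|\mu)$ equals $\nu(\log (d\nu/d\mu))$ if $\nu\ll\mu$, and is infinite otherwise. A Markov kernel $K$ acts on functions by $f\mapsto Kf$ and on measures by $\mu\mapsto\mu K$, and $K^{\otimes q}$ moves $q$ coordinates independently. The mean of a random measure is taken set by set. Finally, for a bounded measurable function $h>0$ and for $x\in E^N$,

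$$
\Psi_h(\mu)(f)=\frac{\mu(hf)}{\mu(h)},\qquad r(h)=\frac{\sup h}{\inf h},\qquad m(x)=\frac1N\sum_{i=1}^N\delta_{x^i}.
$$

### 1.1. The Feynman-Kac flow and its genetic approximation

The data are measurable spaces $E_n$, a law $\eta_0\in\mathscr P(E_0)$, Markov kernels $K_n$ from $E_{n-1}$ to $E_n$, and bounded measurable fitness functions $g_n>0$ on $E_n$. The normalized Feynman-Kac distributions are given by

$$
\eta_n=\Phi_n(\eta_{n-1}),\qquad\text{where}\qquad \Phi_n(\mu)=\Psi_{g_{n-1}}(\mu)K_n. \tag{1}
$$

The particle system is a Markov chain $\xi_n=(\xi_n^1,\dots,\xi_n^N)\in E_n^N$. Its initial law is $\eta_0^{\otimes N}$, and the law of $\xi_n$ given $\xi_{n-1}$ is $\Phi_n(m(\xi_{n-1}))^{\otimes N}$. Thus each new particle selects a parent according to $\Psi_{g_{n-1}}(m(\xi_{n-1}))$ and then mutates according to $K_n$.

For $1\le q\le N$, let $\mathbb P_n^{(N,q)}$ be the law of $(\xi_n^1,\dots,\xi_n^q)$. Let $\mathbb P_{[0,n]}^{(N,q)}$ be the joint law of the $q$ trajectories $(\xi_0^i,\dots,\xi_n^i)$, $i\le q$. We set $\eta_{[0,n]}=\eta_0\otimes\cdots\otimes\eta_n$.

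### 1.2. Statement of the results

The hypotheses are those of [10]. In the second one, $\alpha\in[1,\infty]$.

$(\mathscr G)$ For every $n\ge0$, $a_n:=r(g_n)<\infty$.

$(\mathscr K)_\alpha$ For every $n\ge1$, the measures $K_n(x,\cdot)$ are equivalent to $\eta_n$, with densities $k_n(x,\cdot)$ such that $\bar k_n:=\sup_xk_n(x,\cdot)\in\mathbb L_\alpha(\eta_n)$.

$(\mathscr U)$ Conditions $(\mathscr G)$ and $(\mathscr K)_1$ hold, and there are finite constants $a,b\ge1$ such that $a_n\le a$ and $b^{-1}\le k_n\le b$ for every $n$.

Condition $(\mathscr U)$ is (10) of [10]. As in that paper, the densities are integrated in both variables and are understood to be jointly measurable. We write

$$
A_n=\sum_{p=0}^n a_pa_{p+1}\cdots a_n .
$$

At time $0$ the particles are independent with law $\eta_0$, so only the times $n\ge1$ need to be considered.

**THEOREM 1.1.** *For all $n\ge1$, $1\le q\le N$ and $\alpha\in[1,\infty]$,*

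$$
(\mathscr G)\ \Longrightarrow\ \big\|\mathbb P_n^{(N,q)}-\eta_n^{\otimes q}\big\|_{\rm tv}\le\frac{2A_{n-1}\,q^2}{N}, \tag{2}
$$

$$
(\mathscr G)\text{ and }(\mathscr K)_2\ \Longrightarrow\ {\rm Ent}\Big(\mathbb P_{[0,n]}^{(N,q)}\,\Big|\,\eta_{[0,n]}^{\otimes q}\Big)\le\frac{8q}{N}\sum_{p=1}^nA_{p-1}\|\bar k_p\|_{2,\eta_p}^2, \tag{3}
$$

$$
(\mathscr G)\text{ and }(\mathscr K)_\alpha\ \Longrightarrow\ \bigg\|\frac{d\mathbb P_n^{(N,q)}}{d\eta_n^{\otimes q}}-1\bigg\|_{\alpha,\eta_n^{\otimes q}}\le\frac{2A_{n-1}\,q^2}{N}\,\|\bar k_n\|_{\alpha,\eta_n}^q . \tag{4}
$$

*Under $(\mathscr U)$,*

$$
{\rm Ent}\Big(\mathbb P_{[0,n]}^{(N,q)}\,\Big|\,\eta_{[0,n]}^{\otimes q}\Big)\le 8ab^8\,\frac{qn}{N}
\qquad\text{and}\qquad
\sup_{n\ge0}\bigg\|\frac{d\mathbb P_n^{(N,q)}}{d\eta_n^{\otimes q}}-1\bigg\|_{\infty,\eta_n^{\otimes q}}\le\frac{2ab^{3q+2}q^2}{N}. \tag{5}
$$

**REMARK 1.2.** These bounds contain all the assertions (7), (8), (9) and (11) of [10, Theorem 1.1], because $Cq^2\le(eC)^q$ whenever $C\ge1$.

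- Estimate (2) gives the bound $e^{qc(n)}/N$, with $c(n)=\log(2eA_{n-1})$.
- Estimate (3) already has the form $qc(n)/N$.
- Estimate (4) gives $N^{-1}e^{qc(n)}\|\bar k_n\|_{\alpha,\eta_n}^q$, again with $c(n)=\log(2eA_{n-1})$. This is the form proved in [10, (28)]. In [10, (9)] the norm is printed without the exponent $q$. Since the norm is at least $1$, that form follows on adding its logarithm to $c(n)$. The constant then depends on $\alpha$, which is unavoidable (Remark 3.1).
- The estimates (5) give $qnc/N$ and $e^{qc}/N$, with $c=8ab^8$.

Increasing propagation of chaos can be read off from (3) and (5).

**COROLLARY 1.3.** *Let $N\to\infty$. Under $(\mathscr G)$ and $(\mathscr K)_2$, the entropy in (3) tends to $0$ if $n$ is fixed and $q=o(N)$. Under $(\mathscr U)$, it tends to $0$ whenever $qn=o(N)$, and the supremum in (5) tends to $0$ if $q\le q_0\log N$ for a constant $q_0$ with $3q_0\log b<1$.*

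### 1.3. Notes and contents

The proof in [10] consists of two separate arguments. For the time marginals, it compares tensor powers of the empirical measure with their versions over distinct indices. It then proves mean square and bias bounds for ratios of these statistics and inserts them in telescoping sums. For the entropy, it follows Ben Arous and Zeitouni [2] in treating the whole system as a mean field Gibbs measure. It passes to a block by an inequality of Csiszár [4], and it imports a moment bound for the particle errors from [9].

Later work refined the analysis of tensor empirical measures. The order $q^2/N$ in (2), conjectured in [10], is not new: see Del Moral [5, Chapter 8]. Expansions of the block law, which are finer than anything proved here, are due to Del Moral, Doucet and Peters [6] and to Del Moral, Patras and Rubenthaler [11]. They rest on fluctuation analysis and on coalescent trees, respectively. Karjalainen, Lee, Singh and Vihola [13] treat large blocks at a single time under strong mixing, using the Hellinger distance and the time-uniform moment bounds of [5]. For recent moment bounds beyond strong mixing, see [7].

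The closest precedents for our method concern a single sampled particle. Lindsten, Douc and Moulines [15, Theorem 1] minorize the particle Gibbs kernel by bounding a few weights in a denominator by their supremum and applying Jensen's inequality to the rest. Lemma 2.2 below is a block version of their step. Andrieu, Lee and Vihola [1] obtained related minorizations, and Huggins and Roy [12] used such bounds to control the total variation error of one sample. Chan, Del Moral and Jasra [3] iterate two-sided ratio estimates, with errors of order $n/N$. They reach blocks through coalescence operators and an auxiliary Feynman-Kac model on the product space.

Several other ingredients are borrowed. The backward functions and kernels of Section 2, and their contraction, are standard [8, 9]. The use of the envelope $\bar k_n$ and of $\log u\le u-1$ comes from [10]. Estimating the entropy of a block directly, rather than that of the whole system, is the point of view of Lacker [14] for diffusions.

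What this note adds is the reduction of the entire theorem to the block minorization. No coalescence analysis, moment inequality, Gibbs representation or subadditivity of entropy is needed, and no result of the papers above is assumed. Section 2 proves one total variation estimate, for the parents of a block. Section 3 deduces every part of Theorem 1.1 from it.

## 2. Blocks of selected particles

For $n\ge0$ and any $q\ge1$, define a signed measure on $E_n^q$ by

$$
\sigma_n^{(q)}=\mathbb E\big[\Psi_{g_n}(m(\xi_n))^{\otimes q}\big]-\Psi_{g_n}(\eta_n)^{\otimes q}.
$$

The first term is the joint law of $q$ parents selected from generation $n$.

**THEOREM 2.1.** *For all $n\ge0$ and $q,N\ge1$,*

$$
(\mathscr G)\ \Longrightarrow\ \|\sigma_n^{(q)}\|_{\rm tv}\le\frac{2A_nq^2}{N},
\qquad\qquad
(\mathscr U)\ \Longrightarrow\ \|\sigma_n^{(q)}\|_{\rm tv}\le\frac{2ab^{2q+2}q^2}{N}.
$$

We obtain the theorem by iterating the following lemma, which is proved at the end of the section.

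**LEMMA 2.2.** *Let $Z=(Z^1,\dots,Z^N)$ have independent coordinates with common law $\mu$, and let $h>0$ be measurable with $r(h)<\infty$. Then, for every $q\ge1$,*

$$
\mathbb E\big[\Psi_h(m(Z))^{\otimes q}\big]\ \ge\ \Big(1-\frac{r(h)\,q^2}{N}\Big)\,\Psi_h(\mu)^{\otimes q}.
$$

A bound of this kind controls total variation. For probability measures $\nu,\pi$ and $\varepsilon\ge0$,

$$
\nu\ge(1-\varepsilon)\pi\quad\Longrightarrow\quad\|\nu-\pi\|_{\rm tv}\le2\varepsilon, \tag{6}
$$

since $\nu-\pi=[\nu-(1-\varepsilon)\pi]-\varepsilon\pi$ is then a difference of two nonnegative measures of mass $\varepsilon$.

**PROOF OF THEOREM 2.1.** Fix $n$ and $q$. Define functions $h_p$ on $E_p$ and Markov kernels $R_p$ from $E_{p-1}$ to $E_p$ by

$$
h_n=g_n,\qquad h_{p-1}=g_{p-1}\,K_ph_p,\qquad R_pf=\frac{K_p(h_pf)}{K_ph_p}\qquad(1\le p\le n).
$$

For every $\mu\in\mathscr P(E_{p-1})$ we have

$$
\Psi_{h_p}(\Phi_p(\mu))=\Psi_{h_{p-1}}(\mu)R_p, \tag{7}
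$$

because both sides give $f$ the integral $\mu(g_{p-1}K_p(h_pf))/\mu(h_{p-1})$. Averaging does not increase $r$, so $r(h_p)\le a_p\cdots a_n$. Put

$$
\nu_p=\mathbb E\big[\Psi_{h_p}(m(\xi_p))^{\otimes q}\big],\qquad \pi_p=\Psi_{h_p}(\eta_p)^{\otimes q},\qquad \varepsilon_p=\frac{r(h_p)\,q^2}{N},
$$

so that $\sigma_n^{(q)}=\nu_n-\pi_n$.

Lemma 2.2 and (6) give $\|\nu_0-\pi_0\|_{\rm tv}\le2\varepsilon_0$. For $p\ge1$, apply the lemma to $\xi_p$ conditionally on $\xi_{p-1}$, with $\mu=\Phi_p(m(\xi_{p-1}))$. Using (7) and taking expectations, we get

$$
\nu_p\ge(1-\varepsilon_p)\,\nu_{p-1}R_p^{\otimes q}.
$$

Also $\pi_p=\pi_{p-1}R_p^{\otimes q}$, by (1) and (7). Hence (6) yields

$$
\|\nu_p-\pi_p\|_{\rm tv}\le2\varepsilon_p+\big\|(\nu_{p-1}-\pi_{p-1})R_p^{\otimes q}\big\|_{\rm tv}. \tag{8}
$$

A Markov kernel does not increase the total variation norm. Therefore $\|\nu_n-\pi_n\|_{\rm tv}\le2\sum_{p=0}^n\varepsilon_p\le2A_nq^2/N$, which is the first assertion.

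Under $(\mathscr U)$ we have $b^{-1}\eta_p(f)\le K_pf\le b\,\eta_p(f)$ for $f\ge0$. It follows that

$$
r(h_p)\le ab^2\qquad\text{and}\qquad R_p(x,\cdot)\ge b^{-2}\,\Psi_{h_p}(\eta_p).
$$

So $R_p^{\otimes q}(x,\cdot)-b^{-2q}\pi_p$ is a nonnegative kernel of mass $1-b^{-2q}$. It acts as $R_p^{\otimes q}$ does on measures of total mass zero. The last term of (8) is thus at most $(1-b^{-2q})\|\nu_{p-1}-\pi_{p-1}\|_{\rm tv}$, and

$$
\|\nu_n-\pi_n\|_{\rm tv}\le\frac{2ab^2q^2}{N}\sum_{j\ge0}(1-b^{-2q})^j=\frac{2ab^{2q+2}q^2}{N}.\qquad\square
$$

**PROOF OF LEMMA 2.2.** We may assume $q<N$, since otherwise the factor on the right is nonpositive. Normalize $h$ so that $\mu(h)=1$; then $h\le r:=r(h)$. For a bounded measurable $F\ge0$,

$$
\Psi_h(m(Z))^{\otimes q}(F)=\sum_{i_1,\dots,i_q=1}^N\frac{h(Z^{i_1})\cdots h(Z^{i_q})\,F(Z^{i_1},\dots,Z^{i_q})}{\big(h(Z^1)+\cdots+h(Z^N)\big)^q}.
$$

Keep only the terms with distinct indices. There are at least $(N-q)^q$ of them, and each has the same mean as the term indexed by $(1,\dots,q)$.

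The numerator of that term has mean $\Psi_h(\mu)^{\otimes q}(F)$. Its denominator is at most $(qr+S)^q$, where $S=\sum_{j>q}h(Z^j)$ is independent of the numerator and has mean $N-q$. Jensen's inequality for the convex function $s\mapsto(qr+s)^{-q}$ now gives

$$
\mathbb E\big[\Psi_h(m(Z))^{\otimes q}(F)\big]\ge\Big(\frac{N-q}{N-q+qr}\Big)^q\,\Psi_h(\mu)^{\otimes q}(F).
$$

By Bernoulli's inequality the factor is at least $1-rq^2/(N-q+qr)$. This is at least $1-rq^2/N$, because $r\ge1$. $\square$

## 3. Strong propagation of chaos

We now prove Theorem 1.1. The marginal estimates use Theorem 2.1 for $q$ parents. The entropy estimates use it only for two parents, whatever the size of the block.

### 3.1. Estimates for the time marginals

A block is obtained by mutating its parents independently, so

$$
\mathbb P_n^{(N,q)}-\eta_n^{\otimes q}=\sigma_{n-1}^{(q)}K_n^{\otimes q}.
$$

Together with Theorem 2.1, this proves (2). Under $(\mathscr K)_\alpha$, the same identity gives, for $\eta_n^{\otimes q}$-almost every $y$,

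$$
\bigg|\frac{d\mathbb P_n^{(N,q)}}{d\eta_n^{\otimes q}}(y)-1\bigg|
=\bigg|\int\sigma_{n-1}^{(q)}(dx)\prod_{i=1}^qk_n(x^i,y^i)\bigg|
\le\|\sigma_{n-1}^{(q)}\|_{\rm tv}\prod_{i=1}^q\bar k_n(y^i).
$$

The last product has norm $\|\bar k_n\|_{\alpha,\eta_n}^q$ in $\mathbb L_\alpha(\eta_n^{\otimes q})$, and it is at most $b^q$ under $(\mathscr U)$. Theorem 2.1 therefore gives (4) and the second estimate in (5).

### 3.2. Estimates for the entropy on path space

Assume $(\mathscr G)$ and $(\mathscr K)_2$; both hold under $(\mathscr U)$. For $p\ge1$, the random measure $\Phi_p(m(\xi_{p-1}))$ has the $\eta_p$-density

$$
\rho_p(y)=\Psi_{g_{p-1}}(m(\xi_{p-1}))\big(k_p(\cdot,y)\big).
$$

By (1), $\Psi_{g_{p-1}}(\eta_{p-1})(k_p(\cdot,y))=1$ for $\eta_p$-almost every $y$. Consequently, for $\eta_p$-almost every $y$,

$$
\mathbb E\big[\rho_p(y)^2\big]-1=\sigma_{p-1}^{(2)}\big(k_p(\cdot,y)\otimes k_p(\cdot,y)\big)\le\|\sigma_{p-1}^{(2)}\|_{\rm tv}\,\bar k_p(y)^2. \tag{9}
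$$

Let $\mathbb P$ be the law of $(\xi_0,\dots,\xi_n)$. Let $\mathbb Q$ be the law of the chain with the same initial distribution and with transitions

$$
\eta_p^{\otimes q}\otimes\Phi_p(m(\xi_{p-1}))^{\otimes(N-q)},\qquad1\le p\le n.
$$

Under $\mathbb Q$ the first $q$ particles are drawn afresh from $\eta_p$ at each step, so their trajectories have law $\eta_{[0,n]}^{\otimes q}$. Comparing the transitions of the two chains, we find

$$
L:=\frac{d\mathbb P}{d\mathbb Q}=\prod_{p=1}^n\prod_{i=1}^q\rho_p(\xi_p^i).
$$

The density of $\mathbb P_{[0,n]}^{(N,q)}$ with respect to $\eta_{[0,n]}^{\otimes q}$ is the $\mathbb Q$-conditional expectation of $L$ given the first $q$ trajectories. We apply Jensen's inequality to $u\log u$, and then $\log u\le u-1$ to each factor of $L$. With $\mathbb E$ still denoting expectation under $\mathbb P$, this gives

$$
{\rm Ent}\Big(\mathbb P_{[0,n]}^{(N,q)}\,\Big|\,\eta_{[0,n]}^{\otimes q}\Big)\le\mathbb E[\log L]\le\sum_{p=1}^n\sum_{i=1}^q\mathbb E\big[\rho_p(\xi_p^i)-1\big].
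$$

Given $\xi_{p-1}$, the particle $\xi_p^i$ has law $\rho_p(y)\,\eta_p(dy)$. Thus $\mathbb E[\rho_p(\xi_p^i)]=\int\mathbb E[\rho_p(y)^2]\,\eta_p(dy)$, and (9) yields

$$
{\rm Ent}\Big(\mathbb P_{[0,n]}^{(N,q)}\,\Big|\,\eta_{[0,n]}^{\otimes q}\Big)\le q\sum_{p=1}^n\|\sigma_{p-1}^{(2)}\|_{\rm tv}\,\|\bar k_p\|_{2,\eta_p}^2 .
$$

By Theorem 2.1, $\|\sigma_{p-1}^{(2)}\|_{\rm tv}\le8A_{p-1}/N$, which proves (3). Under $(\mathscr U)$ we have $\|\sigma_{p-1}^{(2)}\|_{\rm tv}\le8ab^6/N$ and $\bar k_p\le b$, which proves the first estimate in (5). This completes the proof of Theorem 1.1. $\square$

**REMARK 3.1.** The following example plays no part in the proof. It shows that when the density estimate is written with the first power of $\|\bar k_n\|_{\alpha,\eta_n}$, as in [10, (9)], the constant $c(n)$ cannot in general be independent of $\alpha$.

Take $g_0=1$, let $\eta_0$ be uniform on $[0,1)$, and let $E_1$ be the set of integer pairs $(j,l)$ with $0\le l<j$. Define $K_1(x,dy)=k_1(x,y)\,\eta_1(dy)$ by

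$$
\eta_1(j,l)=\frac{2^{-j}}{j},\qquad k_1(x,(j,l))=\frac{1+j\,\mathbf 1_{\{\lfloor jx\rfloor=l\}}}{2}.
$$

Then $K_1$ is a Markov kernel and $\eta_0K_1=\eta_1$. Since $\bar k_1(j,l)\le j$, we have $\|\bar k_1\|_{\alpha,\eta_1}=O(\alpha)$ as $\alpha\to\infty$.

Let $N=q=3$. The three particles share a parent with probability $1/9$. So for $y=(j,0)$, the density of $\mathbb P_1^{(3,3)}$ at $(y,y,y)$ is at least $\frac19\int_0^1k_1(x,y)^3dx\ge j^2/72$. This point has $\eta_1^{\otimes3}$-mass at least $64^{-j}$. For $\alpha=j$, the left side of (4) is therefore at least $(\alpha^2/72-1)/64$, which is not $O(\alpha)$.
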